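# On the Largest Boolean Power of a Single RBF Neuron with a Fixed Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary radial basis function (RBF) neuron tests whether its input lies in a ball of a fixed norm. Only the center and the radius are adjustable. Friedrichs and Schmitt showed that a suitable quadratic norm makes this neuron more powerful on Boolean inputs than a linear threshold neuron. We determine exactly how much can be gained when all norms on $\mathbb R^n$ are admitted. For odd $n$, there is a norm with which a single neuron computes all $2^{2^n}$ Boolean functions. For even $n$, there is a norm with which it computes all but one, and no norm does better. A polyhedral norm of this power needs $2^{\Theta(2^n/n)}$ facets, and that many suffice. Among the norms that are sufficiently close to the Euclidean norm, in terms of $n\ge2$, the largest Boolean Vapnik-Chervonenkis (VC) dimension is exactly $2^{n-1}+1$. It is attained by a norm of the form $\|Wz\|_p$ for every real $p\ge1$ that is not an even integer. For quadratic norms the dimension is $n+1$.

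**Keywords:** radial basis functions, Boolean functions, norms, homothets of a convex body, Vapnik-Chervonenkis dimension

## 1 Introduction

One of the oldest lessons in the theory of neural computation is that a single neuron computes few Boolean functions. A linear threshold neuron with $n$ inputs realizes only $2^{O(n^2)}$ of the $2^{2^n}$ possibilities, and it already fails on the parity of two bits. The binary radial basis function (RBF) neuron, which accepts the inputs in a ball, also has $n+1$ adjustable parameters. Its designer, however, has one more choice to make, namely the norm.

Friedrichs and Schmitt [5] investigated this choice for the quadratic norms $(z^TAz)^{1/2}$. They proved that every such norm yields all linear threshold functions, that the Euclidean norm yields nothing else, and that some other norm yields more. For networks with $k$ hidden RBF neurons, where $n\ge3$ and $k\le 2^{n+1}/(n^2+n+2)$, they obtained the lower bound $nk+1$ on the Boolean Vapnik-Chervonenkis (VC) dimension. They also asked which functions are out of reach for a given quadratic norm, and how many are within reach.

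In this article, we settle the extremal form of these two questions over all norms. Leaving the quadratic norms is necessary for a substantial gain. By [5] and a theorem of Dudley [4], each of them gives the neuron Boolean VC dimension $n+1$, and hence only $2^{O(n^2)}$ functions.

We present three results. The first, in Section 3, is that some fixed norm lets a single neuron compute *every* Boolean function if and only if $n$ is odd. For even $n$, every norm misses parity or its complement, and some norm misses nothing else. Consequently, for every $n$ and a suitable norm, one hidden RBF neuron gives a network Boolean VC dimension $2^n$.

Such a norm has a very long description, and the second result, in Section 4, measures this cost. For large $n$ and $L\ge n^2$, the largest Boolean VC dimension obtainable from a norm $\|Wz\|_\infty$, where $W$ has at most $L$ rows, is $\Theta(\min\{2^n,n\log L\})$. The number of rows needed for the full power of the first result is $2^{\Theta(2^n/n)}$.

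The third result, in Section 5, shows that the equivalence of Euclidean RBF neurons and threshold neurons is unstable. For $n\ge2$, an arbitrarily small change of the norm can raise the Boolean VC dimension to $2^{n-1}+1$, and a sufficiently small change cannot raise it further. This value is reached by norms $\|Wz\|_p$ for every real $p\ge1$ other than an even integer, for instance $p=1$ or $p=2.001$.

Earlier work on balls of general norms treats real inputs, where the points to be shattered may be chosen freely. Naiman and Wynn [7] refuted a conjecture of Grünbaum on the dual VC dimension of homothets. Despres [3] calculated the VC dimension of cubes, and Bhusal et al. [2] study $\ell_p$-balls and other distance balls. The preprint [10] constructs polytopes with few vertices whose translates shatter large sets.

Closest to our work are Naszódi and Taschuk [8]. They showed that the homothets of a planar convex body have VC dimension at most 3, and their proof covers the case $n=2$ of Theorem 1. They also constructed a body in $\mathbb R^3$ whose translates have infinite VC dimension. We borrow their idea of placing one copy of the point set for each dichotomy and enclosing the positive points in a convex body. Their point set lies in a plane, which allows all copies to be in convex position together. For the Boolean cube this is impossible even with two copies, as the proof of Theorem 1 shows. Our main task is to place the copies so that each loses convex position only at vertices where its own function is unaffected. The necessary definitions are collected in Section 2.

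## 2 Norms, Neuron Types, and Boolean VC Dimension

We represent Boolean inputs by the vertices of $Q=\{-1,1\}^n$. This is equivalent to using $\{0,1\}^n$, since the change of variables maps balls to balls of the same norm. A Boolean function is a map $Q\to\{0,1\}$. We write $x^{(i)}$ for $x$ with its $i$-th sign changed, and $e_i$ for the $i$-th unit vector. The two *parity functions* are the functions with $f(x^{(i)})\ne f(x)$ for all $x$ and $i$.

- **Binary RBF neuron**

  Given a norm $\|\cdot\|$ on $\mathbb R^n$, this neuron has a center $c\in\mathbb R^n$ and a radius $r\ge0$. It outputs 1 if $\|x-c\|\le r$, and 0 otherwise.

- **Gaussian RBF neuron**

  This neuron has a center $c$ and a width $\rho>0$. It outputs $\exp(-\|x-c\|^2/\rho^2)$.

- **Weighted $p$-norm**

  For $1\le p\le\infty$ and a real $(L\times n)$-matrix $W$ of rank $n$, we call $\|Wz\|_p$ a *weighted $p$-norm with $L$ rows*. The case $p=2$ gives the norms of [5], with $A=W^TW$. For $p=\infty$ we speak of a *weighted maximum norm*. These are the polyhedral norms, and the least possible number of rows is half the number of facets of the unit ball.

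As in [5], the norm is never adjusted. We say that a norm *computes* a Boolean function if the binary RBF neuron with this norm does so for some $c$ and $r$.

**Definition 1.** *A class of Boolean functions* shatters *$S\subseteq Q$ if every map $S\to\{0,1\}$ is the restriction of a member of the class. The* Boolean VC dimension *of a norm or a network is the largest cardinality of a set shattered by the Boolean functions that it computes.*

**Definition 2.** *A norm on $\mathbb R^n$ is* optimal *if $n$ is odd and it computes all Boolean functions, or $n$ is even and it computes all but one.*

It is convenient to keep the unit ball fixed and move the cube. A *copy* of the cube is a map $T(x)=v+\lambda x$ with $\lambda>0$. The condition $\|T(x)\|\le1$ describes the neuron with center $-v/\lambda$ and radius $1/\lambda$.

## 3 Even vs. Odd Numbers of Inputs

We begin with a limitation that holds for every norm and justifies the word "optimal".

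**Theorem 1.** *If $n$ is even, then no norm on $\mathbb R^n$ computes both parity functions.*

*Proof.* Assume the contrary, and let $K$ be the unit ball. Both radii are positive, so the two functions are given by copies $T(x)=v+\lambda x$ and $T'(x)=v'+\lambda'x$. For all $x$ and $i$, exactly one of $T(x),T'(x)$ lies in $K$, and so does exactly one of $T(x),T(x^{(i)})$. We claim that

$$x_i\,(T'(x)-T(x))_i\ge0\ \text{ for all } i\quad\Longrightarrow\quad T(x)\in K. \tag{1}$$

Let $a_i\ge0$ be the numbers on the left. Since $T(x^{(i)})-T(x)=-2\lambda x_ie_i$, we have

$$\bigl(T'(x)-T(x)\bigr)+\sum_{i=1}^n\frac{a_i}{2\lambda}\bigl(T(x^{(i)})-T(x)\bigr)=0.$$

Thus $T(x)$ is a convex combination of $T'(x)$ and the points $T(x^{(i)})$. If $T(x)\notin K$, all of these lie in $K$, contradicting convexity. This proves (1). It holds equally with $T$ and $T'$ exchanged.

Without loss of generality, $\eta=\lambda'-\lambda\ge0$. Put $d=v'-v$, and choose $x\in Q$ with $x_id_i=|d_i|$ for all $i$. Then $a_i=|d_i|+\eta$, so $T(x)\in K$.

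If $|d_i|\le\eta$ for some $i$, then (1) also applies at $x^{(i)}$. This gives $T(x^{(i)})\in K$, which is impossible. Hence $|d_i|>\eta$ for all $i$, and therefore

$$(-x_i)\,(T(-x)-T'(-x))_i=|d_i|-\eta>0 .$$

The exchanged form of (1) gives $T'(-x)\in K$, so $T(-x)\notin K$. But $x$ and $-x$ have the same parity because $n$ is even, a contradiction. □

We show next that this is the only obstacle. The first step reduces the construction of a norm to that of separating affine functions.

**Lemma 2.** *Let $P,R\subseteq\mathbb R^n$ be finite, with $P=-P\neq\emptyset$. Let $h_1,\dots,h_M$ be affine functions that are positive on $P$, such that each $z\in R$ satisfies $h_l(z)\le0$ for some $l$. Then some weighted maximum norm with $M+n$ rows is less than 1 on $P$ and greater than 1 on $R$.*

*Proof.* By the symmetry of $P$ we have $h_l(0)>0$, so we may write $h_l(z)/h_l(0)=1-w_l^Tz$. Again by symmetry, $|w_l^Tz|<1$ on $P$. Take the rows $w_l^T$, and add small positive multiples of $e_1^T,\dots,e_n^T$ to ensure rank $n$. The resulting norm is less than 1 on $P$ and at least 1 on $R$. Now multiply it by a factor slightly greater than 1. □

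Let $n\ge2$ and $m=n-1$. The position of a copy will be governed by a small piece of information about its function.

**Definition 3.** *A* type *is a pair $(\sigma,s)$, where $s\in\{-1,1\}$ and $\sigma\in\{-1,0,1\}^m$ has at most one zero entry. It is* proper *if $\sigma$ has a zero entry. For $x\in Q$, put*

$$I_\sigma(x)=\{i\le m: x_i=\sigma_i\},$$

*and call $x$* hidden *if $I_\sigma(x)=\emptyset$. A Boolean function $f$* has type *$(\sigma,s)$ if $f(y,s)\le f(y,-s)$ for all hidden vertices $(y,s)$.*

The hidden vertices form a two-dimensional face if the type is proper, and an edge otherwise. A function may have several types.

**Lemma 3.** *Every Boolean function has a type. Every Boolean function other than the two parity functions has a proper type.*

*Proof.* For $y\in\{-1,1\}^m$ let $\Delta(y)=f(y,1)-f(y,-1)$. The inequality in Definition 3 reads $s\Delta(y)\le0$. For the first claim, take any $y$, put $\sigma=-y$, and choose $s$ accordingly.

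Suppose that there are adjacent $y,y'$ with $\Delta(y)\Delta(y')\ge0$. Then one sign $s$ serves for both, and $(-(y+y')/2,\,s)$ is a proper type of $f$. If there is no such pair, $\Delta$ takes only the values $\pm1$ and changes sign along every edge. In that case $f(y,x_n)=(1+x_n\Delta(y))/2$ is a parity function. □

Now consider types $(\sigma_1,s_1),\dots,(\sigma_N,s_N)$, all of which are proper except possibly the first. For $0<\varepsilon\le1/(20nN)$ define

$$\mu_j=\varepsilon^{N+1-j},\qquad \delta_j=\varepsilon^{N+j},\qquad T_j(x)=(1-\mu_j)\,x+\bigl((\mu_j-\delta_j)\sigma_j,\ 3js_j\bigr).$$

These copies lie in the tube $(-1,1)^m\times\mathbb R$, and $\delta_N<\dots<\delta_1<\mu_1<\dots<\mu_N$. Thus a later copy is smaller than the earlier ones and lies further out along the tube, but it comes closer to the walls selected by its type.

Fix $j$ and $x$. For $i\le m$, the distance of $T_j(x)$ from the wall $z_i=x_i$ is

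$$b_i=1-x_iT_j(x)_i=\begin{cases}\delta_j&\text{if }\sigma_{j,i}=x_i,\\ \mu_j&\text{if }\sigma_{j,i}=0,\\ 2\mu_j-\delta_j&\text{if }\sigma_{j,i}=-x_i.\end{cases}$$

Put $\tau=s_j$ if $x$ is hidden for the $j$-th type, and $\tau=x_n$ otherwise. Define

$$h_{j,x}(z)=\sum_{i=1}^m\frac{1-x_iz_i}{b_i}\;-\;m\;-\;n\tau\,\bigl(z_n-T_j(x)_n\bigr). \tag{2}$$

Let $Z_{j,x}$ be the list of all points $\pm T_k(x')$, for $1\le k\le N$ and $x'\in Q$, with the two entries $+T_j(x)$ and $+T_j(x^{(n)})$ removed.

**Lemma 4.** *The function $h=h_{j,x}$ has the following properties.*

*(a) $h(T_j(x))=0$.*

*(b) $h(T_j(x^{(n)}))>0$, unless $x$ is hidden and $x_n=-s_j$. In this exceptional case, every function of type $(\sigma_j,s_j)$ that vanishes at $x$ also vanishes at $x^{(n)}$.*

*(c) $h>0$ on $Z_{j,x}$. If $x$ is not hidden, then $h\ge1/(20\varepsilon)$ on $Z_{j,x}$.*

*Proof.* Part (a) is immediate. Further, $h(T_j(x^{(n)}))=2n(1-\mu_j)\tau x_n$. Together with Definition 3, this gives (b).

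For (c), let $z=\pm T_k(x')$ be an entry of $Z_{j,x}$. For $i\le m$ we have $|z_i|\le1-\delta_k$, and $|z_i|=1-\mu_k$ if $\sigma_{k,i}=0$. In particular, all fractions in (2) are positive. Since $|z_n-T_j(x)_n|\le8N$, the remaining terms of (2) add up to at least $-9nN\ge-9/(20\varepsilon)$. Hence $h(z)\ge1/(20\varepsilon)$ as soon as one fraction is at least $1/(2\varepsilon)$. We distinguish four cases.

*Case 1: $k>j$.* The $k$-th type is proper, so $\sigma_{k,i}=0$ for some $i$. The $i$-th fraction is at least $\mu_k/(2\mu_j)\ge1/(2\varepsilon)$.

*Case 2: $z=+T_j(x')$.* Here $x_i'=-x_i$ for some $i\le m$. Then $x_iz_i\le-1+2\mu_j\le0$, and the $i$-th fraction is at least $1/(2\mu_j)\ge1/(2\varepsilon)$.

*Case 3: $k<j$ or $z=-T_j(x')$, and $x$ is not hidden.* Choose $i$ with $x_i=\sigma_{j,i}$, so that $b_i=\delta_j$. If $k<j$, the $i$-th fraction is at least $\delta_k/\delta_j\ge1/\varepsilon$. If $z=-T_j(x')$, then

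$$x_iz_i\le(1-\mu_j)-(\mu_j-\delta_j)\le1-\mu_j,$$

and the fraction is at least $\mu_j/\delta_j\ge1/\varepsilon$.

*Case 4: $k<j$ or $z=-T_j(x')$, and $x$ is hidden.* Now $\tau=s_j$. We have $s_jz_n\le3j-2$ and $s_jT_j(x)_n\ge3j-1$. So the last term of (2) contributes at least $n$, and $h(z)>n-m>0$. □

We can now prove the main result.

**Theorem 5.** *For every $n\ge1$ there is an optimal weighted maximum norm on $\mathbb R^n$. For even $n$, the function it misses is a parity function. The same matrix gives an optimal weighted $p$-norm for all sufficiently large $p$.*

*Proof.* For $n=1$ the absolute value will do. Let $n\ge2$. Let $f_1$ be one of the parity functions, and let $f_2,\dots,f_N$ be all functions that are not parity functions. Choose a type $(\sigma_j,s_j)$ of each $f_j$ by Lemma 3, proper for $j\ge2$. Put

$$P=\{\pm T_j(x):f_j(x)=1\},\qquad R=\{T_j(x):f_j(x)=0\}.$$

Suppose that $f_j(x)=0$. Every point of $P$ either occurs in $Z_{j,x}$, or equals $T_j(x^{(n)})$ with $f_j(x^{(n)})=1$. By Lemma 4, the function $h_{j,x}$ is therefore positive on $P$, and it vanishes at $T_j(x)$.

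Lemma 2 now provides a norm $\|Wz\|_\infty$ that is less than 1 on $P$ and greater than 1 on $R$. It computes $f_j$ by means of the copy $T_j$. These finitely many strict inequalities remain true for $\|Wz\|_p$ when $p$ is large.

Only $1-f_1$ is left. For even $n$, Theorem 1 excludes it. For odd $n$, replacing the center $c$ by $-c$ turns $f_1(x)$ into $f_1(-x)=1-f_1(x)$. □

In a network, the output neuron supplies the missing function.

**Corollary 6.** *The largest Boolean VC dimension of a norm on $\mathbb R^n$ is $2^n$ for odd $n$, and $2^n-1$ for even $n$. For every $n$, a network consisting of one binary or Gaussian RBF neuron with an optimal norm and a linear threshold output neuron computes all Boolean functions.*

*Proof.* A class that misses exactly one function shatters every proper subset of $Q$. Hence the first claim follows from Theorems 1 and 5.

If the norm computes $f$, a hidden neuron of either kind can be made to output strictly larger values on $f^{-1}(1)$ than on $f^{-1}(0)$. The output neuron can then produce $f$ with a positive weight, and $1-f$ with a negative weight. □

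## 4 On the Boolean VC Dimension of Weighted Maximum Norms

The proof of Theorem 5 spends separate rows on every function. To save rows, we let many functions share one copy and distinguish them by small displacements. Different blocks of the displacement control different groups of vertices; independent translation blocks are also used in [10]. The difficulty on the cube is that the separating functions at a vertex are subject to sign constraints. We overcome this with the alternating moment curve familiar from Gale's lemma [6].

Throughout this section, $n$ is sufficiently large and $q=\lfloor n/16\rfloor$. For $i\le m$ let

$$a_i=(-1)^i\,(1,i,i^2,\dots,i^{2q-1})\in\mathbb R^{2q}.$$

Call a vertex $x$ *free* for the type $(\sigma,s)$ if $I_\sigma(x)$ contains at least $q+1$ of the pairs $\{1,2\},\{3,4\},\dots$. A free vertex is not hidden.

**Lemma 7.** *For every type, all but $O(2^n/n)$ vertices are free. If $x$ is free, then every vector in $\mathbb R^{2q}$ is a nonnegative combination of the $a_i$ with $i\in I_\sigma(x)$.*

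*Proof.* Between $(n-4)/2$ and $n/2$ of the pairs lie in $\{1,\dots,m\}$ and meet no zero entry of $\sigma$. For uniformly random $x$, these pairs are contained in $I_\sigma(x)$ independently, each with probability $1/4$. The number contained has mean at least $(n-4)/8$ and variance at most $n/8$. By Chebyshev's inequality, it is at most $q$ with probability $O(1/n)$.

If the second claim fails, the $a_i$ with $i\in I_\sigma(x)$ lie in a closed halfspace through the origin. Then some nonzero polynomial $u$ of degree less than $2q$ satisfies $(-1)^iu(i)\ge0$ on $I_\sigma(x)$. Since $x$ is free, this set contains indices $i_0<\dots<i_{2q}$ of alternating parity. The divided difference

$$\sum_{k=0}^{2q}\frac{u(i_k)}{\prod_{l\ne k}(i_k-i_l)}$$

vanishes, and no two of its terms have opposite signs. So $u$ has $2q+1$ roots, a contradiction. □

The next lemma handles up to $2^{q\ell}$ functions per copy, at the price of a factor $2^\ell$ in the number of rows.

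**Lemma 8.** *Let $S\subseteq Q$, let $\ell\ge1$ be an integer, and let $(\sigma_j,s_j)$, $1\le j\le N$, be types that are proper for $j\ge2$. For each $j$, let $X_j$ be a set of at most $q\ell$ vertices that are free for the $j$-th type. Let $\mathcal F_j$ be a nonempty set of functions of this type that agree with each other outside $X_j$. Then there is a weighted maximum norm with at most $N|S|2^\ell+n$ rows such that every function in $\bigcup_j\mathcal F_j$ agrees on $S$ with a function computed by the norm.*

*Proof.* We may assume that not all of the functions are zero. Split $X_j$ into $q$ groups of at most $\ell$ vertices. For $f\in\mathcal F_j$, let $t_k(f)\in\{0,\dots,2^\ell-1\}$ be the integer whose binary digits are the values of $f$ on the $k$-th group. Put

$$\theta_j(f)=\bigl(t_1(f),t_1(f)^2,\dots,t_q(f),t_q(f)^2\bigr).$$

Define the linear map $V_j:\mathbb R^{2q}\to\mathbb R^n$ by $(V_j\theta)_i=-\sigma_{j,i}\,a_i^T\theta$ for $i\le m$, and $(V_j\theta)_n=0$. We use the copies

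$$T_{j,f}(x)=T_j(x)+\eta\,V_j\theta_j(f),$$

where the parameter $\varepsilon$ of the $T_j$ is chosen first and $\eta>0$ last. Let $P$ consist of the points $\pm T_{j,f}(x)$ with $f(x)=1$. Let $R$ consist of the points $T_{j,f}(x)$ with $x\in S$ and $f(x)=0$. By Lemma 2, it suffices to find, for each $j$ and $x\in S$, at most $2^\ell$ affine functions that are positive on $P$ and cut off the points $T_{j,f}(x)$ with $f(x)=0$.

First let $x\in X_j$, say in the $k$-th group, and write $I=I_{\sigma_j}(x)$. Consider any $t\in\{0,\dots,2^\ell-1\}$ whose digit for $x$ is 0, and put $\phi=e_{2k}-2t\,e_{2k-1}\in\mathbb R^{2q}$. From (2) we get

$$h_{j,x}(T_j(x)+V_j\theta)=\frac{\psi^T\theta}{\delta_j},\qquad\text{where}\quad \psi=\sum_{i=1}^m x_i\sigma_{j,i}\,\frac{\delta_j}{b_i}\,a_i .$$

Since $b_i\ge\delta_j$, the length of $\phi-\psi$ is bounded in terms of $n$ and $\ell$. By Lemma 7 we can write

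$$\phi-\psi=\sum_{i\in I}\beta_ia_i,\qquad \beta_i\ge0,\qquad \sum_{i\in I}\beta_i\le C.$$

Here $C>0$ depends only on $n$ and $\ell$, and not on $\varepsilon$. To see this, fix nonnegative representations of $\pm e_1,\dots,\pm e_{2q}$ for each of the finitely many sets $I$, and combine them. Choose $\varepsilon<\min\{1/(20nN),1/(20C)\}$, and define

$$H(z)=h_{j,x}(z)+\sum_{i\in I}\beta_i\Bigl(\frac{1-x_iz_i}{\delta_j}-1\Bigr).$$

By Lemma 4, $H\ge1/(20\varepsilon)-C>0$ on $Z_{j,x}$. At $T_j(x^{(n)})$ the added sum vanishes, so $H$ is positive there too. For small $\eta$, it remains positive at the displaced versions of all these points. At the displaced versions of $T_j(x)$ we have

$$H(T_{j,f}(x))+\frac{\eta t^2}{\delta_j}=\frac{\eta}{\delta_j}\bigl(\phi^T\theta_j(f)+t^2\bigr)=\frac{\eta}{\delta_j}\bigl(t_k(f)-t\bigr)^2 .$$

If $f(x)=1$, then $t_k(f)\ne t$. Hence the affine function $H+\eta t^2/\delta_j$ is positive on $P$. If $f(x)=0$, then the function obtained from $t=t_k(f)$ vanishes at $T_{j,f}(x)$. So these at most $2^\ell$ functions serve for $x$.

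Now let $x\notin X_j$. We need only treat the case where all functions in $\mathcal F_j$ vanish at $x$. Take $h_{j,x}-\gamma$, with $\gamma>0$ smaller than all the positive values of $h_{j,x}$ at the points named in Lemma 4(b) and (c). For small $\eta$, this function is negative at every $T_{j,f}(x)$. By the same two parts of Lemma 4, it is positive on $P$.

Only finitely many conditions were imposed on $\eta$, so one value satisfies all of them. □

Applying the lemma with a single copy determines what a given number of rows can achieve.

**Theorem 9.** *For sufficiently large $n$, every weighted maximum norm with $L$ rows has Boolean VC dimension $O(n\log L)$. If $L\ge n^2$, then the largest Boolean VC dimension of a weighted maximum norm with at most $L$ rows is $\Theta(\min\{2^n,n\log L\})$. The implied constants are absolute.*

*Proof.* The upper bound is a standard count. The outputs on $M$ points are determined by the $2LM$ inequalities $\pm w_l^T(x-c)\le r$, which are linear in $(c,r)$. By increasing $r$ slightly, we can avoid equality without changing any output. An arrangement of $2LM\ge n+1$ hyperplanes in $\mathbb R^{n+1}$ has at most $(2eLM/(n+1))^{n+1}$ open cells. If the points are shattered, then $u=M/(n+1)$ satisfies $2^u\le2eLu$, and so $u=O(\log L)$.

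For the lower bound, take $N=1$, any type, and $\ell=\lfloor\frac14\log_2L\rfloor$. By Lemma 7 there is a set $S=X_1$ of $\min\{q\ell,2^{n-1}\}$ free vertices. Let $\mathcal F_1$ consist of all functions that vanish outside $S$. They vanish on the hidden vertices, so they have the chosen type. Lemma 8 gives a norm that shatters $S$, and its number of rows is at most

$$q\ell2^\ell+n\le q4^\ell+n\le n\sqrt L/16+n\le L. \qquad □$$

With many copies, the lemma gives the size of an optimal norm up to a constant factor in the exponent.

**Theorem 10.** *The least number of rows of an optimal weighted maximum norm on $\mathbb R^n$ is $2^{\Theta(2^n/n)}$ as $n\to\infty$.*

*Proof.* An optimal norm has Boolean VC dimension at least $2^n-1$. Hence the lower bound follows from Theorem 9.

For the upper bound, let $\mathcal F_1$ consist of one parity function, with one of its types and $X_1=\emptyset$. Assign a proper type to each function that is not a parity function. Put two such functions into the same class if they were assigned the same type and agree on all vertices that are not free for it. Let $\mathcal F_2,\dots,\mathcal F_N$ be these classes, with $X_j$ the set of all free vertices. By Lemma 7,

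$$N\le1+3^n\,2^{O(2^n/n)}.$$

Apply Lemma 8 with $S=Q$ and $\ell=\lceil2^n/q\rceil$. The resulting norm has at most $N2^n2^\ell+n=2^{O(2^n/n)}$ rows. It computes all functions except possibly the second parity function. For odd $n$, that function is again obtained by negating the center. □

## 5 On the Boolean VC Dimension of Nearly Euclidean Norms

Call a norm *$\varepsilon$-Euclidean* if $(1-\varepsilon)\|z\|_2\le\|z\|\le(1+\varepsilon)\|z\|_2$ for all $z$. We now ask what such norms can do, and what happens when the exponent $p$ is prescribed but the number of rows is not.

For even integers $p$, a known bound applies. A class defined by the sign of a function that is, for each input, a polynomial of degree at most $p$ in $d$ parameters has VC dimension at most $2d\log_2(12p)$ [1, Theorem 8.3]. For $r^p-\|W(x-c)\|_p^p$ this gives $2(n+1)\log_2(12p)$, whatever $W$ is.

All other exponents behave differently. The reason is a finite version of the known uniqueness of the measure that represents an $L_p$-norm (see Neyman [9]). We include its short proof in the argument.

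**Theorem 11.** *Let $n\ge2$ and $\varepsilon>0$, and let $1\le p<\infty$ be other than an even integer. Then some $\varepsilon$-Euclidean weighted $p$-norm on $\mathbb R^n$ has Boolean VC dimension at least $2^{n-1}+1$.*

*Proof.* Let $F=\{x\in Q:x_n=1\}$, let $x^*\in Q\setminus F$, and put $S=F\cup\{x^*\}$. For the maps $f:S\to\{0,1\}$, choose pairwise different nonzero numbers $t_f\in(-1,1)$ such that $t_f<0$ exactly when $f(x^*)=1$. Consider the copies

$$T_f(x)=\frac{x-t_fe_n}{\sqrt{n-1+(1-t_f)^2}} .$$

The Euclidean length of $T_f(x^*)$ is less than 1 if $f(x^*)=1$, and greater than 1 otherwise. After decreasing $\varepsilon$, we may assume that the same holds in every $\varepsilon$-Euclidean norm.

List the vectors $T_f(x)$ with $x\in F$ as $z_1,\dots,z_M$. They have Euclidean length 1, and no two are parallel. Indeed, if $(y,1-t_f)$ is a multiple of $(y',1-t_{f'})$, the factor is $\pm1$ by the first coordinate and positive by the last. Hence $y=y'$ and $f=f'$.

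We claim that the functions $u_l(w)=|w^Tz_l|^p$ are linearly independent. Suppose that $\sum_k\alpha_ku_k=0$, and fix $l$. Choose $w$ orthogonal to $z_l$ but to no other $z_k$. On the line $w+tz_l$, every $u_k$ with $k\ne l$ is analytic near $t=0$. But $u_l=|t|^p$ is not, because $p$ is not an even integer. So $\alpha_l=0$. By homogeneity, the functions are also independent on the unit sphere.

Let $\omega$ be the rotation invariant measure on this sphere, normalized by $\int|w^Tz|^p\,d\omega(w)=\|z\|_2^p$. The Gram matrix of the $u_l$ in $L^2(\omega)$ is invertible. Hence some linear combination $\varphi$ of them satisfies

$$\int\varphi\,u_l\,d\omega=1-2f(x)\qquad\text{whenever } z_l=T_f(x).$$

For $\eta>0$ put

$$G(z)=\int|w^Tz|^p\,\bigl(1+\eta\varphi(w)\bigr)\,d\omega(w).$$

For $x\in F$, the value $G(T_f(x))$ is $1-\eta$ if $f(x)=1$, and $1+\eta$ otherwise. Choose $\eta$ so small that $1+\eta\varphi>0$ and $|G^{1/p}-1|<\varepsilon/2$ on the sphere.

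The Riemann sums $\sum_i\gamma_i|w_i^Tz|^p$ of this integral have nonnegative coefficients and converge to $G$ uniformly on the sphere. Take a sufficiently fine one, and let $W$ have the rows $\gamma_i^{1/p}w_i^T$. Then $\|Wz\|_p$ is an $\varepsilon$-Euclidean norm, and it induces every $f$ on $S$. □

This bound is the exact limit for small perturbations, even if they are not required to be weighted $p$-norms.

**Theorem 12.** *For every $n\ge2$ there is an $\varepsilon>0$ such that every $\varepsilon$-Euclidean norm on $\mathbb R^n$ has Boolean VC dimension at most $2^{n-1}+1$.*

*Proof.* Assume the contrary. As $Q$ is finite, there are a set $S$ with $|S|\ge2^{n-1}+2$ and $\varepsilon_k$-Euclidean norms $\nu_k$, with $\varepsilon_k\to0$, that all shatter $S$.

A hyperplane contains at most $2^{n-1}$ vertices, since there is a direction in which it contains at most one end of each edge. Hence every point of $S$ is an affine combination of the others. A generic combination of these dependencies gives numbers $\alpha_x\ne0$, for $x\in S$, with $\sum\alpha_x=0$ and $\sum\alpha_xx=0$. Split $S$ into $S^+$ and $S^-$ according to the sign of $\alpha_x$. Both parts are nonempty, and

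$$\text{no } u\ne0 \text{ satisfies } u^Tx\ge u^Tx' \text{ for all } x\in S^+,\ x'\in S^-. \tag{3}$$

Otherwise, for a separating value $\kappa$, all terms of $\sum\alpha_x(u^Tx-\kappa)=0$ would be nonnegative, and $S$ would lie in a hyperplane.

We also need a limit formula. If $z_k\to z\ne0$, $u_k\to u$, and $0<t_k\to0$, then

$$\frac{\nu_k(z_k+t_ku_k)-\nu_k(z_k)}{t_k}\ \longrightarrow\ \frac{z^Tu}{\|z\|_2}. \tag{4}$$

Indeed, by convexity the quotient eventually lies between the corresponding quotients with fixed steps $-t$ and $t$. Now let $k\to\infty$, and then $t\to0$.

Let $(c_k,r_k)$ and $(c_k',r_k')$ be centers and radii of $\nu_k$-balls that meet $S$ in $S^+$ and $S^-$, respectively. Then $\nu_k(x-c_k)<\nu_k(x'-c_k)$ for $x\in S^+$ and $x'\in S^-$. We claim that $c_k\to0$. If not, one of two cases occurs along a subsequence.

- We have $c_k\to c\ne0$. Then $\|x-c\|_2\le\|x'-c\|_2$. Since $\|x\|_2=\|x'\|_2$, this means $c^Tx\ge c^Tx'$, contrary to (3).
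- We have $\|c_k\|_2\to\infty$ and $c_k/\|c_k\|_2\to c$. Apply (4) with $t_k=1/\|c_k\|_2$, $z_k=-t_kc_k$, and $u_k=x$. This gives $\nu_k(x-c_k)-\nu_k(-c_k)\to-c^Tx$ for every $x\in S$. Again $c^Tx\ge c^Tx'$, contrary to (3).

In the same way, $c_k'\to0$.

Neither ball contains the other, so $t_k=\|c_k-c_k'\|_2$ is positive. Pass to a subsequence along which $(c_k-c_k')/t_k$ converges to a unit vector $u$. The difference $\nu_k(x-c_k')-\nu_k(x-c_k)$ is greater than $r_k'-r_k$ on $S^+$, and less than $r_k'-r_k$ on $S^-$. By (4), this difference divided by $t_k$ tends to $u^Tx/\sqrt n$. This contradicts (3) once more. □

## 6 Conclusions

We have determined how much Boolean power the choice of a norm can give to a single RBF neuron. The only unavoidable loss is one parity function, and it occurs only for an even number of inputs. Thus the small capacity of the neurons in [5] is due to the quadratic form of their norms, and not to the convexity of balls or the number of adjustable parameters. The additional power is stored in the description of the norm. For weighted maximum norms with at least $n^2$ rows, we have found the rate of exchange up to constant factors.

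Two questions remain. One is the constant in the exponent of Theorem 10. The other concerns a fixed exponent $p$ that is not an even integer. The largest Boolean VC dimension of a weighted $p$-norm then lies between $2^{n-1}+1$ and $2^n$, and by Theorem 12 any improvement of the lower bound must use norms that are not arbitrarily close to the Euclidean one. In particular, we do not know whether a weighted 1-norm can be optimal for large $n$.
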